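# Finite-Letter Bounds for Poset-Markov Channels: A Dichotomy via Group Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atay, Levin, Chandrasekaran, and Kostina gave a single-letter upper bound on the feedback capacity of strictly positive, approximately symmetric poset-Markov channels. For every underlying Cayley graph, we determine how far this bound can be improved in the worst case by finite-letter expressions with bounded auxiliary alphabets. If the group is virtually cyclic, there are convex finite-letter upper bounds with arbitrarily small uniform error. An exact formula exists for all alphabets if and only if the poset is a sequence of finite layers, each entirely preceding the next. If the group is not virtually cyclic, the trivial bound is already worst-case optimal: for each input alphabet $\mathcal X$ there is a fixed output alphabet on which every finite-letter upper bound assigns almost $\log|\mathcal X|$ bits to some channel of almost zero capacity. This last case includes the two-dimensional NOST channel with binary inputs.

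## I. Introduction

A description of capacity is most useful when it is an optimization problem of fixed dimension. Such descriptions are rare for channels with memory. One is known for the Noisy Output is the STate (NOST) channel with feedback [2], [3], in which each output depends on the current input and the previous output.

Atay, Levin, Chandrasekaran, and Kostina [1] replaced the time axis of this channel by a directed acyclic graph (DAG) cut from a Cayley graph. Using symmetry reduction, they obtained a single-letter upper bound on feedback capacity for all such channels, and they showed that it is tight on the time axis. On other graphs, one might hope to make the bound tight, or at least accurate, by adding letters, constraints, or auxiliary variables. We show that the group decides whether this is possible.

Logarithms are to base 2, $H_b$ is the binary entropy function, and $x^+=\max\{x,0\}$. The identity of a group is $e$. A group is *virtually cyclic* if it has a cyclic subgroup of finite index.

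### A. Background

Let $G$ be a group generated by $S=\{s_1,\dots,s_d\}$, and let $G_+$ be the set of nonempty products of elements of $S$. Assume $e\notin G_+$. The parents of $v$ are the nodes $s_i^{-1}v$, and we write $u\prec v$ if $v\in G_+u$. Right multiplication preserves this order. For $m\in G_+$, a *line* is a coset $\langle m\rangle v$.

An *approximately symmetric DAG* [1, Def. III.5] is an induced subgraph of the Cayley graph. Its nodes are split into initial nodes $\mathscr I$ and communication nodes, and each communication node has all $d$ parents in the DAG. The DAG is exhausted by finite sets, closed under predecessors, in which boundary nodes form a vanishing fraction. As in the examples and proofs of [1], initial nodes count as boundary nodes. Let $\mathcal C_n$ be the communication nodes of the $n$th set, and let $N=|\mathcal C_n|$. Then $N\to\infty$, and for every finite $E\subset G$,

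$$Ev\subset\mathcal C_n\quad\text{for all but } o(N)\text{ nodes } v\in\mathcal C_n. \tag{1}$$

For finite alphabets $\mathcal X,\mathcal Y$, let $\mathcal Q$ be the set of strictly positive kernels $Q(y\mid x,y'_1,\dots,y'_d)$. The output $Y_v$ is drawn from $Q$ given $X_v$ and the outputs at the parents of $v$. The input $X_v$ is a function of a uniform message $W$ and of the outputs at nodes having a directed path to $v$ in the DAG.

We write $C(Q)$ for the operational feedback capacity [1, eq. (21)]. The initial outputs $Y_{\mathscr I}$ are independent of $W$. Their law is arbitrary and may depend on $Q$.

The bound of [1, Thm. III.7] is

$$C(Q)\le \max I(X;Y\mid Y'_1,\dots,Y'_d), \tag{2}$$

where the law of $(X,Y'_1,\dots,Y'_d)$ satisfies $P_Y=P_{Y'_i}$ for all $i$ and finitely many further equalities between marginals. We allow much more general expressions.

**Definition I.1 (Finite-letter function).** A function $F:\mathcal Q\to\mathbb R$ is *finite-letter* if its graph is *definable*, that is, described by a first-order formula over the reals using real constants, $+$, $\times$, $<$, and $\exp$.

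This covers every finite nesting of suprema and infima of information quantities under polynomial or entropic constraints. The number of auxiliary variables and the sizes of their alphabets may depend arbitrarily on the DAG and on $\mathcal X,\mathcal Y$, but not on $Q$. We use one fact about this class, Wilkie's o-minimality theorem [4]: *every definable subset of $\mathbb R$ is a finite union of points and intervals.*

### B. Contributions

**Definition I.2 (Clocked order).** The pair $(G,S)$ is *clocked* if there is a homomorphism $h:G\to\mathbb Z$ with finite kernel such that $u\prec v$ exactly when $h(u)<h(v)$.

**Theorem I.3 (Classification).** Fix an approximately symmetric DAG over $(G,S)$.

**(a)** Let $G$ be virtually cyclic. For all $\mathcal X,\mathcal Y$ there are a constant $c$ and, for all large $L$, finite-letter concave maximizations $F_L$ with
$$F_L(Q)-c/L\le C(Q)\le F_L(Q)\qquad\text{for all }Q\in\mathcal Q.$$
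If $(G,S)$ is clocked, one can take $c=0$.

**(b)** Let $G$ be virtually cyclic and $(G,S)$ not clocked. For $|\mathcal X|=64$ and some $\mathcal Y$, the function $C$ is not finite-letter.

**(c)** Let $G$ not be virtually cyclic. For every $\mathcal X$ with $|\mathcal X|\ge2$ there is a $\mathcal Y$ such that, for every finite-letter $F$ and every $\delta>0$:

- if $F\ge C$ on $\mathcal Q$, some $Q\in\mathcal Q$ has $C(Q)<\delta$ and $F(Q)>\log|\mathcal X|-\delta$;
- if $F\le C$ on $\mathcal Q$, some $Q\in\mathcal Q$ has $F(Q)<\delta$ and $C(Q)>\log|\mathcal X|-\delta$.

The gap in (c) is the largest possible, since $0\le C\le\log|\mathcal X|$. The table gives the infimum of the worst-case error over finite-letter upper bounds, for the least favorable alphabets.

| Structure | Example | Infimum of the error |
|---|---|---|
| Clocked | $\mathbb Z$, $S=\{1\}$ (NOST) | $0$, attained |
| Virtually cyclic, not clocked | $\mathbb Z$, $S=\{2,3\}$ | $0$, not attained |
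| Not virtually cyclic | $\mathbb Z^2$ (2D NOST) | $\log\lvert\mathcal X\rvert$ |

Part (c) is the main result. It needs no grid inside the group and no growth assumption. We construct a family of channels on fixed alphabets, with a real parameter $a$, whose capacity is nearly $\log|\mathcal X|$ at integers and nearly zero at half-integers. A finite-letter function cannot follow infinitely many such oscillations.

### C. Related Work

*Capacity characterizations:* Part (a) extends the NOST formula of [2], [3], and its converse ends with the averaging argument of [1], [3]. Delayed feedback is studied in [5]. We treat encoding maps as inputs, following Shannon [6]. Keeping partly evaluated maps in the state is a device from delayed-sharing control problems [7].

*Impossibility results:* The closest earlier results concern general finite-state channels. Their capacities are uncomputable in several senses [8]–[11], and finite-letter formulas of certain forms are excluded in [9], [10], [12]. These results do not apply to $\mathcal Q$, which has an exact formula on the time axis. Some restriction on auxiliary alphabets is needed in such statements, because unrestricted first-order formulas in random variables express very general capacities [13]. O-minimal structures have also been applied to one-bit MIMO capacity [14].

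*Other areas:* In stochastic games, o-minimality is used to exclude oscillation in [15]. Ziliotto [16] produced oscillation in games with a hidden state, through a trade-off between speed and risk governed by an integer. Part (c) adapts that idea, with a distance in the Cayley graph as the integer. Part (b) uses the infinitely many ground-state transitions of a random-field Ising chain [17].

*Organization:* Section II collects facts about the order and about coding. Section III proves (a) and (b), and Section IV proves (c). Section V concludes. The longer proofs are in the appendices.

## II. General Framework

### A. Structure of the Order

We use the following observation twice. If a nonempty finite set of cosets $v\langle m\rangle$ is mapped into itself by every $s_i$, or by every $s_i^{-1}$, then these maps permute it. It is therefore invariant under $G$ and contains all cosets.

**Lemma II.1 (Virtually cyclic groups).** Let $G$ be virtually cyclic. There are a surjective homomorphism $h:G\to\mathbb Z$ with finite kernel and an integer $D\ge1$ such that $h\ge1$ on $S$, and $h(v)\ge D$ implies $v\in G_+$. In the clocked case one can take $D=1$. Otherwise, there are $m\in G_+$ and a node $g$ incomparable with both $e$ and $m^{-1}$.

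*Proof.* An infinite virtually cyclic group maps with finite kernel onto $\mathbb Z$ or onto the infinite dihedral group [18]. In the second case some generator maps to a reflection and so has finite order, contradicting $e\notin G_+$. This gives $h$. Elements of $G_+$ have infinite order, so none lies in $\ker h$. Hence all $h(s_i)$ have the same strict sign, which we take to be positive.

The subgroup $\langle s_1\rangle$ has finite index. By the observation, its cosets have representatives $p_j\in G_+$. Put $D=\max_j h(p_j)$. If $v=p_js_1^k$ and $h(v)\ge D$, then $k\ge0$, so $v\in G_+$. In the clocked case, use the homomorphism of Definition I.2, rescaled to be surjective.

Suppose that no pair $m,g$ exists. Then "equal or incomparable" is a right-invariant equivalence relation, so the class of $e$ is a subgroup. This subgroup lies in the finite set $\{|h|<D\}$, hence in $\ker h$. Thus $h(v)\ge1$ implies $v\succ e$, and the order is clocked. ∎

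**Lemma II.2 (All other groups).** Let $G$ not be virtually cyclic, and let $m\in G_+$. At least one of the following holds.

- **Blind case.** There is $g\prec e$ such that no power of $m$ precedes $g$.
- **Visible case.** For every $k\ge1$ there are a word $q$ over $S$ of length $k$ and an integer $l\ge1$ such that $m^{-l}\prec q^{-1}$, and no word $q'$ over $S$ of length less than $k$ satisfies $q'q^{-1}\in\langle m\rangle$.

*Proof.* Assume that the blind case fails. For $u\preceq e$, consider a shortest word $p$ over $S$ with $pu\in\langle m\rangle$. If these lengths were bounded, the cosets $u\langle m\rangle$ with $u\preceq e$ would form a finite set mapped into itself by each $s_i^{-1}$. By the observation, $G$ would be virtually cyclic.

Hence some shortest word $p$ has length at least $k$. Let $q$ consist of its leftmost $k$ letters. A shorter $q'$ with $q'q^{-1}\in\langle m\rangle$ could replace $q$ in $p$, which is impossible. Since $q^{-1}\prec e$ and the blind case fails, some power of $m$ precedes $q^{-1}$. Its exponent must be negative. ∎

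### B. Coding Tools

For any $\Omega$ independent of $W$, Fano's inequality gives

$$C\le\limsup_{n\to\infty}\frac1N\sup_{\text{codes}} I(W;Y_{\mathcal C_n}\mid\Omega). \tag{3}$$

For achievability we use the standard threshold-decoding argument.

**Lemma II.3 (Random coding).** Suppose that, for each $n$, a random *seed* $\Xi$ independent of the channel selects the encoding maps on $\mathcal C_n$. Suppose that a *score* $\iota$ satisfies $\mathbb E\,2^{\iota(\Xi,y)}\le1$ for every output array $y$. If $\mathbb P[\iota(\Xi,Y_{\mathcal C_n})\ge NR]\to1$, then $C\ge R$.

*Proof.* Assign independent seeds to $\lfloor2^{N(R-\delta)}\rfloor$ messages, and decode to the unique seed with score at least $NR$. By Markov's inequality, each wrong seed reaches this score with probability at most $2^{-NR}$. ∎

Suppose that the seed contains a uniform letter from an alphabet of size $k$, and the output displays a possibly wrong copy or an erasure. For $0<\theta<1/2$, the *letter score* is $\log(k(1-\theta))$ for agreement, $\log\theta$ for disagreement, and $0$ for an erasure. It satisfies the normalization in the lemma.

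### C. Channels Built from Circuits

A *circuit* gives each node $v$ an i.i.d. coin $\omega_v$ and finitely many finite-valued registers. The registers are fixed functions of $X_v$, $\omega_v$, and the registers at finitely many nodes $p^{-1}v$ with $p\in G_+$. We add relay registers that copy these values along fixed paths, and let $Y_v$ list all registers at $v$. Then $Y_v$ is a function of $X_v$, $\omega_v$, and the outputs at the parents.

To obtain a channel in $\mathcal Q$, make each node *faulty* independently with probability $\varepsilon$. A faulty node outputs a uniform symbol. Below, "faults" includes these symbols. For every code,

$$X_v\text{ is a function of }W,\ Y_{\mathscr I},\text{ and the coins and faults at nodes }u\prec v. \tag{4}$$

Call the circuit *forgetful* if there is an almost surely finite radius $r_v$, a translation-covariant function of the coins at nodes $u\preceq v$, with the following property. If the fault-free recursion holds on the *ball* of nodes reached from $v$ by at most $r_v$ backward steps, then the inputs and coins in that ball determine $Y_v$.

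Given a code, toss coins and faults on all of $G$, and fix a constant input outside $\mathcal C_n$. The *ideal registers* solve the fault-free recursion on $G$ with the actual inputs. A solution exists by compactness and is unique by forgetfulness. Call $v$ *spoiled* if its ball contains a faulty node or leaves $\mathcal C_n$. At every other node the actual and ideal registers agree. The spoiled set does not depend on the code.

**Lemma II.4 (Faults and boundary).** For a forgetful circuit, the fraction of spoiled nodes in $\mathcal C_n$ converges in probability to a constant $\psi(\varepsilon)$, and $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof.* Averages over $\mathcal C_n$ of the translates of a bounded function of an i.i.d. field converge in probability to its mean. Indeed, one approximates the function in $L^1$ by a function of finitely many coordinates and applies Chebyshev's inequality.

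Apply this law of large numbers to the event that the ball contains a fault. Its probability $\psi(\varepsilon)$ tends to zero by dominated convergence. By (1), the expected fraction of balls leaving $\mathcal C_n$ is at most $\mathbb P[r_e>r]+o(1)$ for every $r$. ∎

## III. Virtually Cyclic Groups

Take $h$ and $D$ from Lemma II.1. The *layers* $h^{-1}(i)$ have a common size $\nu$. We identify them through right multiplication by an element of height one. Put $M=\max_i h(s_i)$.

### A. A Uniformly Accurate Convex Bound

Fix $L\ge\max\{D,M\}$. A *rule* at a node $v$ of positive height is a map from the outputs at $\{u\prec v:h(u)\ge1\}$ to $\mathcal X$. Define a block channel as follows.

- The state $\Sigma$ consists of the outputs in layers $1-M,\dots,0$ and a list $\Pi$ of *pending rules* for layers $1,\dots,D-1$.
- The action $\Gamma$ is a list of rules for layers $D,\dots,L+D-1$.
- The channel runs through layers $1,\dots,L$. Substituting their outputs into the unused rules, and shifting by $L$ layers, gives a new pending list $\Pi'$.
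- The block output $\hat Y$ consists of the $L$ layers of outputs and $\Pi'$. It determines the next state $\Sigma'$.

The set $\mathcal P$ of pending lists does not depend on $L$, and it is a singleton when $D=1$. The law of $\hat Y$ given $(\Sigma,\Gamma)$ is polynomial in $Q$. Thus

$$F_L(Q)=\frac1{\nu L}\max_{P_{\Sigma,\Gamma}} I(\Gamma;\hat Y\mid\Sigma)\quad\text{s.t. } P_{\Sigma'}=P_\Sigma \tag{5}$$

is a finite-letter concave maximization.

**Proposition III.1 (Block bound).** For every $Q\in\mathcal Q$,
$$F_L(Q)-\frac{\log|\mathcal P|}{\nu L}\le C(Q)\le F_L(Q).$$

*Proof sketch.* Showing the pending rules to the receiver makes the state known at both ends. This is worth at most $\log|\mathcal P|$ bits per block. Appendix A gives the proof. ∎

This proves Theorem I.3(a).

### B. No Exact Formula without a Clock

Suppose that $(G,S)$ is not clocked. Take $m,g$ from Lemma II.1, and choose $z$ of large height, so that $e\prec z$ and $g\prec z$. Fix $\eta,\kappa\in(0,1)$.

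The input at $v$ consists of two bits $V_v,U_v$ and four spins $A_v,B_v,A'_v,B'_v\in\{\pm1\}$. The circuit displays $V_v$. It also displays each spin multiplied by an independent noise sign of mean $\eta$. With $f(0)=2$ and $f(1)=-\kappa$, put

$$\Phi_v=A'_{gv}(A_v+A_{m^{-1}v})+B'_{gv}(B_v+B_{m^{-1}v})+f(V_v)A_vB_v. \tag{6}$$

Let $\tilde\Phi_v\in[-6,6]$ be the same expression in the displayed spins. Using an independent uniform threshold coin, node $zv$ displays $U_{zv}$ with probability $\frac12+\frac1{12}\tilde\Phi_v$ and erases it otherwise. This circuit is forgetful with a bounded radius. Adding faults gives a channel $Q_{\kappa,\eta,\varepsilon}\in\mathcal Q$ whose entries are polynomial in the parameters.

**Proposition III.2 (Capacity expansion).** For $0<\kappa<1$,

$$\lim_{\eta\to0}\frac{\limsup_{\varepsilon\to0}C(Q_{\kappa,\eta,\varepsilon})-\frac32}{\eta^2}=\frac2{\ln2}+\frac{\phi(\kappa)}{12}, \tag{7}$$

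where $\phi(\kappa)=5-\frac\kappa2+\sum_{\ell\ge1}2^{-\ell-1}(\kappa\ell-2)^+$.

*Proof sketch.* Each product in (6) joins equal or incomparable nodes, so feedback cannot exploit the noise in it. The bits $V_v$ carry data and must be nearly uniform. They act as a random field, for which the encoder chooses a ground state of the spins. Appendix B gives the proof. ∎

*Proof of Theorem I.3(b).* Limits and differentiability have first-order definitions. If $C$ were finite-letter, (7) would make the set of points where $\phi$ is not differentiable definable. This set is $\{2/\ell:\ell\ge3\}$, contradicting Wilkie's theorem. ∎

## IV. Groups That Are Not Virtually Cyclic

### A. The Channel

The channel passes data only while a gate is open. The encoder opens the gate by launching a key that reaches a beacon. A key survives $k$ steps with probability $t^k$. Each launch also releases a second particle, which survives $k$ steps with probability $t^{2k}$ and jams the gate if it reaches a beacon. Short trips are too risky, and long trips succeed too rarely. We tune the rates so that only trips of length close to $a$ work.

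Fix $m\in G_+$ and a case of Lemma II.2 that holds. Put $S_0=\{m\}$ in the blind case and $S_0=S$ in the visible case. Assume $0,1\in\mathcal X$. For $0<\sigma<1/2$, $a\ge1$, and $0<t<1/(2d)$, set

$$\rho=t^{2a},\qquad\gamma=t^{3a+0.1},\qquad\gamma'=t^{4a-0.1}.$$

All coins below are independent.

1. **Roles.** Node $m^{-1}v$ draws and displays the role of $v$, which $v$ also records. The role is *launch*, *signal*, or *data*, with probabilities $\sigma$, $\rho$, and $1-\sigma-\rho$. Let $\lambda_v$ indicate that $v$ has the launch role and $X_v=1$. Let $\mu_v$ indicate that $v$ has the signal role and $X_v=1$.

2. **Particles.** With $\alpha_v\sim\mathrm{Bern}(t)$ and $\beta_v\sim\mathrm{Bern}(t^2)$,
$$K_v=\lambda_v\vee\Big(\alpha_v\wedge\bigvee_{s\in S_0}K_{s^{-1}v}\Big),\qquad K'_v=\lambda_v\vee\Big(\beta_v\wedge\bigvee_{s\in S_0}K'_{s^{-1}v}\Big).$$

3. **Beacons.** In the blind case, $Z_v=\mu_{gv}$. In the visible case, a fair coin decides whether $Z_v$ copies $Z_{m^{-1}v}$ or is a fresh $\mathrm{Bern}(\rho)$ bit.

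4. **Gate.** With $o_v\sim\mathrm{Bern}(1-\gamma)$ and $o'_v\sim\mathrm{Bern}(1-\gamma')$,
$$O_v=K_vZ_v\vee(o_v\wedge O_{m^{-1}v}),\qquad J_v=K'_vZ_v\vee(o'_v\wedge J_{m^{-1}v}).$$
The gate at $v$ is *open* if $O_v=1$ and $J_v=0$.

5. **Data.** The last register displays $X_v$ if $v$ has the data role and its gate is open. Otherwise it displays an erasure.

Since $dt<1$, the backward clusters of $\alpha$-coins and $\beta$-coins equal to one are almost surely finite. The copying chains in items 3 and 4 are also almost surely finite. Hence the circuit is forgetful. For fixed $\sigma$, adding faults gives channels $Q_{a,t,\varepsilon}\in\mathcal Q$. The output alphabet does not depend on $\sigma,a,t,\varepsilon$.

### B. Oscillation of the Capacity

**Proposition IV.1 (Achievability at integers).** If $a$ is a positive integer, then
$$\liminf_{t\to0}\ \liminf_{\varepsilon\to0}\ C(Q_{a,t,\varepsilon})\ge(1-\sigma)\log|\mathcal X|.$$

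*Proof sketch.* Lemma II.2 lets the encoder launch exactly $a$ steps away from a beacon. Keys then reach beacons at a rate of order $t^{3a}\gg\gamma$, while jamming occurs at rate $O(t^{4a})\ll\gamma'$. Appendix C gives the proof. ∎

**Proposition IV.2 (Converse at half-integers).** If $a=k+\frac12$ for a positive integer $k$, then
$$\limsup_{t\to0}\ \limsup_{\varepsilon\to0}\ C(Q_{a,t,\varepsilon})\le\sigma\log|\mathcal X|.$$

*Proof sketch.* Trips longer than $k$ succeed too rarely to keep the gate open. A supermartingale shows that no encoder obtains enough successes from shorter trips without jamming the gate. Appendix D gives the proof. ∎

*Proof of Theorem I.3(c).* Fix $\sigma$ with $\sigma\log|\mathcal X|<\delta$. The map $(a,t,\varepsilon)\mapsto Q_{a,t,\varepsilon}$ is definable. Let $F\ge C$ be finite-letter. Consider the set of $a\ge1$ for which, for all sufficiently small $t$ and then all sufficiently small $\varepsilon$,
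$$F(Q_{a,t,\varepsilon})>\log|\mathcal X|-\delta.$$
This set is definable, and by Proposition IV.1 it contains every positive integer. By Wilkie's theorem it contains a half-line, and therefore a half-integer. Proposition IV.2 supplies the required channel there.

If $F\le C$, use the condition $F(Q_{a,t,\varepsilon})<\delta$ and exchange the two propositions. ∎

Appendix E of [1] works with an encoder that sees every output transmitted earlier in a total order $\tau$ of the nodes. For the 2D NOST channel, this stronger feedback leaves the conclusion unchanged.

**Corollary IV.3 (2D NOST).** For the 2D NOST channel, Theorem I.3(c) holds both for $C$ and for the operational capacity with feedback along any transmission order $\tau$.

*Proof.* Take $G=\mathbb Z^2$ and $m=(1,1)$. Every node is preceded by a multiple of $m$, so the visible case holds. More feedback preserves Proposition IV.1. In the visible case, Appendix D proves Proposition IV.2 for feedback along any linear extension of $\prec$. ∎

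## V. Conclusion and Future Directions

Finite-letter refinements of (2) can be made uniformly accurate for all alphabets exactly on virtually cyclic groups. They can be made exact for all alphabets exactly on clocked orders.

These are worst-case statements. The channels of Section IV have very small transition probabilities, and their output alphabet depends on the group. We have not determined what happens for binary outputs, or when the entries of $Q$ are bounded below by a fixed constant. We also leave open whether Corollary IV.3 extends to every group that is not virtually cyclic.

## Appendix A: Proof of Proposition III.1

A *run* is a maximal interval of layers contained in $\mathcal C_n$. By (1), there are $o(N)$ runs, and they cover all but $o(N)$ nodes. Heights increase along edges, so within a run the order of the DAG coincides with $\prec$.

In each run, skip the first $M$ layers and cut out as many consecutive $L$-layer blocks as possible while leaving $D-1$ layers at the end. The total number $N_L$ of blocks satisfies $\nu LN_L=N-o(N)$.

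*Converse.* Fix a code. Substituting $W$, $Y_{\mathscr I}$, and the outputs below block $b$ into the encoding maps defines $\Pi_b$ and $\Gamma_b$. For consecutive blocks of a run, $\Sigma_{b+1}=\Sigma'_b$.

Reveal $Y_{\mathscr I}$, and then reveal the outputs by increasing height. Also reveal $\Pi_b$ before block $b$ and $\Pi'_b$ after it. The outputs outside the blocks and the first pending list of each run contribute $o(N)$ bits.

Let $\mathcal H_b$ be everything revealed before $\hat Y_b$. It determines $\Sigma_b$, and together with $W$ it determines $\Gamma_b$. Given $(W,\mathcal H_b)$, the variable $\hat Y_b$ follows the block channel. Therefore
$$I(W;\hat Y_b\mid\mathcal H_b)\le H(\hat Y_b\mid\Sigma_b)-H(\hat Y_b\mid\Sigma_b,\Gamma_b)=I(\Gamma_b;\hat Y_b\mid\Sigma_b).$$

By concavity, the average of the right side is at most $I(\Gamma;\hat Y\mid\Sigma)$ under the average law of the pairs $(\Sigma_b,\Gamma_b)$. Under this law, the marginals of $\Sigma$ and $\Sigma'$ differ by $o(1)$, because their difference telescopes within each run. Every limit point is thus feasible in (5). Continuity and (3) give $C\le F_L$.

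*Achievability.* From any state, uniform actions produce every block output with positive probability. Indeed, $Q$ is positive, and the action can prescribe $\Pi'$ regardless of the outputs. Hence the stationary law for uniform actions has full support. Mixing it with an optimizer of (5) gives feasible laws $P$ of full support whose values approach $F_L$. Fix such a $P$.

For each block $b$ and state $s$, the seed contains an independent action $\Gamma_{b,s}\sim P(\cdot\mid s)$. Start each run with constant inputs and constant pending rules, and use $\Gamma_{b,\Sigma_b}$ in block $b$. This is a valid encoder. The state $\Sigma_b$ depends only on the seed and on outputs of the run below the block. All those outputs precede every node governed by $\Gamma_{b,\Sigma_b}$.

Put
$$\iota_0=\sum_b\log\frac{P(\hat Y_b\mid\Sigma_b,\Gamma_{b,\Sigma_b})}{P(\hat Y_b\mid\Sigma_b)}.$$
Within a run, the states form a Markov chain with a positive transition matrix and stationary law $P_\Sigma$. Solving its Poisson equation writes $\iota_0-N_LI(\Gamma;\hat Y\mid\Sigma)$ as a martingale with bounded increments, plus a bounded term for each run. Thus $\iota_0/N_L\to I(\Gamma;\hat Y\mid\Sigma)$ in probability.

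For fixed outputs and a fixed sequence $(\Pi'_b)$, the mean of $2^{\iota_0}$ over the seed is one. Let $2^\iota$ be the average of $2^{\iota_0}$ over all $|\mathcal P|^{N_L}$ such sequences. Then $\iota$ is a valid score, and $\iota\ge\iota_0-N_L\log|\mathcal P|$. Lemma II.3 gives the lower bound. ∎

## Appendix B: Proof of Proposition III.2

Fix $L$, and cut every line into *segments* of $L$ consecutive nodes. Keep the segments that lie in $\mathcal C_n$ together with their left translates by $m^{-1}$, $g$, and $z$. By (1), they cover all but $o(N)$ nodes.

For the bit string $\mathbf V$ of a segment, let $\Phi^*(\mathbf V)$ be the maximum over all spins of the sum of $\Phi_v$ on the segment. Put $\phi_L=\mathbb E\Phi^*(\mathbf V)/L$ for uniform $\mathbf V$.

*Ground state.* Let $\chi_v=1\{A_v\ne B_v\}$. A change in $\chi$ requires a change in $A$ or $B$, so
$$\Phi_v\le4+f(V_v)+2\big(-1\{\chi_v\ne\chi_{m^{-1}v}\}-f(V_v)\chi_v\big).$$
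For any given $\chi$, equality holds with $A=A'=1$ and $B'_{gv}=B_v=1-2\chi_v$.

Consider the sum of the terms in parentheses. Changing $\chi_v$ from one to zero where $V_v=0$ gains 2 and creates at most two changes. We may therefore take $\chi=0$ at these nodes. Each maximal string of $\ell$ ones in the interior of $\mathbf V$ then contributes $(\kappa\ell-2)^+$ at the optimum. Such strings have density $2^{-\ell-2}$, and those touching the ends have bounded expected length. Since $\mathbb Ef(V_v)=1-\kappa/2$, we obtain $\phi_L\to\phi(\kappa)$.

*Effect of the noise.* Each product in (6) involves two spins at equal or incomparable nodes. By (4), its two noise signs are independent of the inputs at those nodes. Hence the ideal registers of every code satisfy

$$\mathbb E\tilde\Phi_v=\eta^2\,\mathbb E\Phi_v. \tag{8}$$

*Converse.* Let $\Omega$ consist of $Y_{\mathscr I}$, the faults, and the threshold coins. Let $\Theta$ consist of the bits $V_v$ and the noisy spins on $\mathcal C_n$, together with the bits $U_v$ that the circuit lets through. The positions of these last bits are determined by $\Omega$ and the rest of $\Theta$.

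The pair $(\Theta,\Omega)$ determines the outputs. Together with $W$, it determines the inputs, and hence all $4N$ noise signs. These signs are independent of $(W,\Omega)$, so $H(\Theta\mid W,\Omega)\ge4NH_b(\frac{1-\eta}2)$. Bounding $H(\Theta\mid\Omega)$ with (8) and Lemma II.4 gives
$$I(W;Y_{\mathcal C_n}\mid\Omega)\le\sum_{\text{segments}}\Big(H(\mathbf V)+\frac{\eta^2}{12}\mathbb E\Phi^*(\mathbf V)\Big)+N\Big(\frac12+4-4H_b\big(\tfrac{1-\eta}2\big)+\psi(\varepsilon)+o(1)\Big).$$

By Gibbs' inequality, each summand is at most
$$\log\sum_{\mathbf v}2^{\eta^2\Phi^*(\mathbf v)/12}=L+\frac{\eta^2}{12}L\phi_L+O_L(\eta^4).$$
Also, $4-4H_b(\frac{1-\eta}2)=2\eta^2/\ln2+O(\eta^4)$. Therefore

$$\limsup_{\varepsilon\to0}C\le\frac32+\eta^2\Big(\frac2{\ln2}+\frac{\phi_L}{12}\Big)+O_L(\eta^4). \tag{9}$$

*Achievability.* Assume $4L\eta<1$. The seed contains independent uniform bits $V_v,U_v$ and an independent uniform sign $\zeta$ for each segment.

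A segment owns the $4L$ spins $A_v,B_v,A'_{gv},B'_{gv}$ indexed by its nodes. Set them to $\zeta$ times their values in a fixed maximizer for $\Phi^*(\mathbf V)$, and set unowned spins to one. Only two products in the sum of $\Phi_v$ over the segment involve spins that it does not own. That sum is thus at least $\Phi^*(\mathbf V)-4$.

Use the letter score for every $V_v$ and $U_v$. For each segment add $\log(1+\eta\zeta\Delta)$, where $\Delta$ is the inner product of its $4L$ received spins with the chosen maximizer. Averaging first over the signs $\zeta$ shows that the total score is valid.

For the true seed and the ideal outputs, $\zeta\Delta$ is a sum of $4L$ independent signs of mean $\eta$. Consequently,
$$\mathbb E\ln(1+\eta\zeta\Delta)=4L\eta^2-2L\eta^2+O_L(\eta^3).$$
By (8), the expected fraction of unerased bits $U_v$ is at least $\frac12+\frac{\eta^2}{12}(\phi_L-4/L)-o(1)$.

The terms of the ideal score are bounded, and each depends on boundedly many others. Their sum therefore concentrates, by Chebyshev's inequality. Apply Lemmas II.3 and II.4, and let $\varepsilon\to0$ and then $\theta\to0$. This gives

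$$\liminf_{\varepsilon\to0}C\ge\frac32+\eta^2\Big(\frac2{\ln2}+\frac{\phi_L-4/L}{12}\Big)-O_L(\eta^3). \tag{10}$$

Letting $\eta\to0$ and then $L\to\infty$ in (9) and (10) proves (7). ∎

## Appendix C: Proof of Proposition IV.1

We first fix terminology, which is also used in Appendix D. A *hit* at $w$ is the event $K_wZ_w=1$, and an *alarm* is the event $K'_wZ_w=1$.

A word $q$ over $S_0$, possibly empty, describes a path of $|q|$ steps from $q^{-1}w$ to $w$. Let $\pi(q,w)$ be the set of its $|q|$ nodes other than the start. A *$q$-hit* at $w$ means that $\lambda_{q^{-1}w}Z_w=1$ and $\alpha=1$ on $\pi(q,w)$. A *$q$-alarm* is defined in the same way with $\beta$. In the fault-free recursion, a hit is exactly a $q$-hit for some $q$, and likewise for alarms. Implicit constants do not depend on $t$ or on the code.

Let $a=k$. The seed contains independent uniform letters $U_v\in\mathcal X$ and fair bits $\zeta_v$. Each data node sends $U_v$. We specify the other inputs below, and first analyze the fault-free evolution on all of $G$.

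*Blind case.* A signal node $gw$ sends $\zeta_w$. A launch node $u$ sends 1 if $\zeta_{m^iu}=0$ for all $0\le i<k$, and sends 0 otherwise.

If $Z_w=1$, then $\zeta_w=1$, so there is no launch at $m^{-j}w$ for $0\le j<k$. The probability of an alarm at $w$ is therefore at most $\rho\sum_{j\ge k}t^{2j}=O(t^{4k})$.

A hit at $w$ occurs if all of the following hold:

- $\zeta_w=1$, and $\zeta_{m^{-i}w}=0$ for $1\le i\le k$;
- $gw$ has the signal role, and $m^{-k}w$ has the launch role;
- $\alpha=1$ on $\pi(m^k,w)$.

Blindness implies $g\notin\langle m\rangle$, so this event has probability $2^{-k-1}\sigma t^{3k}$.

*Visible case.* Take $q$ and $l$ from Lemma II.2. A launch node $q^{-1}w$ sends $Z_{m^{-l}w}$, which it sees because $m^{-l}\prec q^{-1}$. Signal nodes send 0. Each beacon has mean $\rho$, and beacons on different lines are independent.

A $q'$-alarm at $w'$ requires $Z_{m^{-l}w}=Z_{w'}=1$, where $w$ is defined by $w'=q'q^{-1}w$. If $|q'|<k$, these beacons lie on different lines, so the probability is at most $\rho^2=t^{4k}$. If $|q'|\ge k$, it is at most $\rho t^{2|q'|}$. Summing over $q'$, an alarm again has probability $O(t^{4k})$.

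A hit at $w$ occurs if all of the following hold:

- the beacon at $m^{-l}w$ is a fresh 1, and it is copied at the next $l$ nodes of its line;
- $q^{-1}w$ has the launch role;
- $\alpha=1$ on $\pi(q,w)$.

This event has probability $2^{-l-1}\sigma t^{3k}$.

*The gate.* In both cases, a union bound gives
$$\mathbb P[J_v=1]\le O(t^{4k})\sum_{i\ge0}(1-\gamma')^i=O(t^{0.1}).$$

The sufficient event for a hit at $w$ depends on the randomness in $Ew$, for a finite set $E$ independent of $t$. Put $T_0=\lfloor t^{-3k-0.05}\rfloor$. Among the $T_0$ nodes of the line ending at $v$, at least $T_0/|E|^2$ can be chosen with disjoint sets $Ew$. Hence, for some $c>0$,
$$\mathbb P[O_v=0]\le T_0\gamma+\exp(-cT_0t^{3k}),$$
which tends to zero with $t$. The probability $p_t$ that $U_v$ is displayed therefore tends to $1-\sigma$. By the law of large numbers in Lemma II.4, the fraction of such nodes in $\mathcal C_n$ converges in probability to $p_t$.

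*The actual channel.* Use the same encoder, sending 0 wherever a required output is unavailable. Each node consults at most two outputs, and only registers whose ideal values do not depend on the inputs.

The actual output at $v$ thus agrees with the evolution above unless a node in its ball is spoiled, or consults a spoiled or unavailable output. The proof of Lemma II.4 shows that the fraction of these exceptions converges in probability to a limit that vanishes with $\varepsilon$. Lemma II.3 with letter scores now gives
$$\liminf_{\varepsilon\to0}C\ge p_t\log\big(|\mathcal X|(1-\theta)\big).$$
Let $\theta\to0$ and then $t\to0$. ∎

## Appendix D: Proof of Proposition IV.2

Fix any code. Until the last step, all registers are ideal. Put
$$T=\lceil t^{-4a+0.2}\rceil,\qquad y=t^{-k-0.1}.$$
Since $a=k+\frac12$, we have $y/T\le t^{3a+0.2}$. A *window* is a set of $T$ consecutive nodes on a line. A hit at $w$ is *clean* if the window ending at $w$ contains no alarm.

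*Step 1: Long trips.* The beacon $Z_w$ is dominated by a $\mathrm{Bern}(\rho)$ variable independent of the $\alpha$-coins. In the visible case this variable is $Z_w$ itself. In the blind case it is the indicator that $gw$ has the signal role. Therefore

$$\mathbb P[\text{a }q\text{-hit at }w\text{ for some }|q|>k]\le\rho\sum_{j>k}(dt)^j=O(t^{3a+0.5}). \tag{11}$$

*Step 2: Short trips.* Fix a word $q$ of length $j\le k$. Let $\Lambda'$ be a fixed finite subset of one line such that the sets $\pi(q,w)$, $w\in\Lambda'$, are disjoint. We claim that

$$\mathbb P[\Lambda'\text{ has at least }y\ q\text{-hits and no }q\text{-alarm}]\le(1+t^j)^{-y}\le2^{-t^{-0.1}}. \tag{12}$$

List $\Lambda'$ as $w_1,w_2,\dots$ so that the starting nodes $u_i=q^{-1}w_i$ follow a linear extension of $\prec$. Let $\mathcal F_i$ be generated by $W$, $Y_{\mathscr I}$, the faults, and all coins except the $\alpha$- and $\beta$-coins on $\bigcup_{l>i}\pi(q,w_l)$.

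For $l\ge i$, every node of $\pi(q,w_l)$ follows $u_l$, so it cannot precede $u_i$. By (4), $\lambda_{u_i}$ is $\mathcal F_{i-1}$-measurable.

The beacon $Z_{w_i}$ is also $\mathcal F_{i-1}$-measurable. In the visible case it depends only on the beacon coins. In the blind case it depends only on the role and input at $gw_i$. All the sets $\pi(q,w_l)$ then lie on the line $\langle m\rangle w_i$, and no node of that line precedes $gw_i$.

Let $\xi_i$ and $\xi'_i$ indicate a $q$-hit and a $q$-alarm at $w_i$. Both are $\mathcal F_i$-measurable, and
$$\mathbb E\big[(1+t^j)^{\xi_i}(1-\xi'_i)\,\big|\,\mathcal F_{i-1}\big]=\begin{cases}(1+t^{2j})(1-t^{2j})&\text{if }\lambda_{u_i}Z_{w_i}=1,\\ 1&\text{otherwise.}\end{cases}$$
The product of the factors $(1+t^j)^{\xi_i}(1-\xi'_i)$ therefore has mean at most one. Markov's inequality gives the first bound in (12). The second follows from $1+x\ge2^x$ on $[0,1]$.

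*Step 3: Clean hits.* Fix a window $\Lambda$. For each word $q$ with $|q|\le k$, a set $\pi(q,w)$ meets at most $k^2$ other sets $\pi(q,w')$. Thus $\Lambda$ splits into $k^2+1$ classes, each satisfying the disjointness condition of Step 2. Let $c_k$ be the number of pairs of such a word and one of its classes.

If $\Lambda$ contains a clean hit, consider the initial part of $\Lambda$ ending at the last one. This part contains all the clean hits and no alarm. Suppose that more than $c_ky$ clean hits come from words of length at most $k$. Then the event in (12) occurs for some word and some class intersected with one of the $T$ initial parts. By a union bound, this has probability at most $c_kT2^{-t^{-0.1}}$. Together with (11), this gives

$$\frac1T\,\mathbb E[\text{number of clean hits in }\Lambda]\le\frac{c_ky}T+c_kT2^{-t^{-0.1}}+O(t^{3a+0.5})=O(t^{3a+0.2}). \tag{13}$$

*Step 4: The gate.* If the gate at $v$ is open, at least one of the following holds:

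- $o_{m^{-l}v}=1$ for all $0\le l<T$;
- $o'_{m^{-l}v}=0$ for some $0\le l<2T$;
- for some $0\le i<T$, there is a clean hit at $m^{-i}v$, and $o_{m^{-l}v}=1$ for all $0\le l<i$.

Indeed, suppose that the first two fail. Then $O_v=1$ supplies a hit among the last $T$ nodes with the stated $o$-coins, and $J_v=0$ excludes alarms among the last $2T$ nodes.

By (4), a clean hit at $m^{-i}v$ is independent of the coins at later nodes of its line. Hence
$$\mathbb P[\text{gate open at }v]\le(1-\gamma)^T+2T\gamma'+\sum_{i<T}(1-\gamma)^i\,\mathbb P[\text{clean hit at }m^{-i}v].$$
Here $T\gamma\ge t^{-a+0.3}$ and $T\gamma'=O(t^{0.1})$. By (13), the average of the last sum over $v$ in any window is $O(t^{3a+0.2})/\gamma=O(t^{0.1})$. By (1), the expected fraction of open gates in $\mathcal C_n$ is therefore $O(t^{0.1})+o(1)$, uniformly over codes.

*Step 5: Information.* Let $\Omega$ consist of $Y_{\mathscr I}$ and all coins and faults. Given $\Omega$ and the actual outputs at the parents, $Y_v$ depends on $X_v$ only if its role is not data or its gate is open. Whether this happens is itself determined by the conditioning, since $\lambda_v=0$ at a data node. The chain rule and Lemma II.4 give
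$$\frac1NH(Y_{\mathcal C_n}\mid\Omega)\le\big(\sigma+\rho+O(t^{0.1})+\psi(\varepsilon)+o(1)\big)\log|\mathcal X|.$$
Apply (3), and let $\varepsilon\to0$ and then $t\to0$.

Finally, suppose that we are in the visible case and that feedback follows a fixed linear extension of $\prec$. List the starting nodes in Step 2 in that order. The measurability of $\lambda_{u_i}$ and the independence in Step 4 still hold, and the beacons do not depend on the inputs. The same proof therefore applies. ∎
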